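# Learning Pseudo-sizes from Traces: Tight Bounds for Energy-Aware Scheduling of Precedence-Constrained Tasks with Independent Unknown Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider scheduling precedence-constrained tasks on $m$ identical machines that draw power $s^\alpha$ at speed $s$, for a fixed $\alpha>1$. The precedence graph is known, but the size of a task is revealed only when it completes. The task sizes within a job are independent, with arbitrary unknown distributions of finite mean, and the scheduler sees traces of earlier runs. With $O(n\log(nm))$ traces of an $n$-task job, our algorithm's expected cost is $O(\log^{1-1/\alpha}m)$ times that of the clairvoyant optimum, on every graph. This is optimal, even for a scheduler that knows the distributions. With a single trace, the ratio is $O(\log^{2-2/\alpha}m)$. Both bounds hold for makespan plus energy without preemption. With preemption and migration, they also hold for weighted flow time plus energy when jobs arrive online. Without traces, or without independence, the optimal ratio for makespan plus energy is $\Theta(m^{(\alpha-1)/\alpha^2})$, with the lower bound on an exponentially large tree.

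**Key Words and Phrases:** Speed scaling, precedence constraints, non-clairvoyant scheduling, learning from samples

## 1 Introduction

Data pipelines and machine learning workflows run the same task graph many times on changing inputs. To balance delay against energy, a scheduler should run a task fast when much is waiting on it and slowly when it has slack. Which tasks have slack depends on the task sizes throughout the graph, and these are rarely known in advance. What the scheduler does have is a record of earlier runs.

Su, Anand, Yu, Tan, and Wierman [16] proposed learning from such records the *pseudo-size* of each task, a rescaled power of its optimal speed. They bound the cost of list scheduling in terms of the largest relative error in the predicted pseudo-sizes, and they give experimental evidence that simple predictors work well. Their bounds take the quality of the predictions as given and concern one job with known sizes. They leave stochastic sizes and online arrivals as open problems.

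With random sizes, small prediction error is unattainable, since the optimal speed of a task can change by a polynomial factor in $m$ from one run to the next. This leads to the question behind the approach: *does historical data suffice to schedule an arbitrary task graph almost as well as a scheduler that knows every size?*

**Contributions.** We show that it does when the sizes within a job are independent, and we determine the optimal loss. The table gives competitive ratios against the expected clairvoyant optimum on $m$ identical machines with power $s^\alpha$.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Independent sizes, $O(n\log(nm))$ traces | $O(\log^{1-1/\alpha}m)$ | $\Omega(\log^{1-1/\alpha}m)$ |
| Independent sizes, one trace | $O(\log^{2-2/\alpha}m)$ | $\Omega(\log^{1-1/\alpha}m)$ |
| No traces, or correlated sizes (makespan) | $O(m^{(\alpha-1)/\alpha^2})$ | $\Omega(m^{(\alpha-1)/\alpha^2})$ |

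The first two rows cover non-preemptive makespan plus energy, and preemptive weighted flow time plus energy with online arrivals. The ratios do not depend on the graph, the number of tasks or jobs, the weights, or the distributions. For quadratic power, the ratio falls from $\Theta(m^{1/4})$ to $O(\log m)$ after one trace, and to $\Theta(\sqrt{\log m})$ after near-linearly many. We do not close the gap in the second row.

The lower bound in the first row uses no precedence constraints. So once traces are available, an arbitrary graph has the same worst-case ratio for makespan as an empty one, up to a constant. The last row is attained by one fixed speed. Hence pseudo-sizes computed from the graph alone are, in the worst case, no better than a fixed speed.

Our algorithm learns a pseudo-size for each amount of work that a task might turn out to need. It does so by solving counterfactual instances built from heavily thinned traces. The analysis rests on an inequality showing that a thinned instance retains almost no information about the instance it came from (Lemma 5.2).

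**Related Literature.** With known sizes, Pruhs, van Stee, and Uthaisombut [14] gave a polylogarithmic approximation for makespan under an energy budget. Bampis, Letsios, and Lucarelli [2] improved it to $2-1/m$ by convex programming, and our relaxation is of the same kind. Vaze and Nair [18] study online flow time plus energy for MapReduce jobs with known sizes.

With unknown sizes, the closest results concern jobs that are sequences of phases of given parallelism. Sun, He, Hsu, and Fan [17] prove a tight $\Theta(\log^{1-1/\alpha}m)$ ratio for makespan plus energy when the current parallelism is visible. They need no stochastic assumption, but their model does not include general precedence graphs. Our Theorem 4.3 is a distributional version of their lower bound. Chan, Edmonds, and Pruhs [3] prove an $\Omega(m^{(\alpha-1)/\alpha^2})$ bound for flow time plus energy when parallelism is hidden and jobs cannot be checkpointed. The same exponent appears in Theorem 4.4, although there the graph and the set of ready tasks are visible. For a single task of random size, Lorch and Smith [11] choose the speed as a function of the work done, as we do.

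At fixed speeds, Garg, Gupta, Kumar, and Singla [6] and Jäger and Warode [10] give constant ratios for non-clairvoyant weighted completion time with precedence constraints. We borrow their idea of lending a waiting task's share to its ready ancestors. Our potential function follows [3, 5].

Comparing a sample-based policy with a clairvoyant optimum is the subject of sample-based prophet inequalities [1, 4, 15], which mostly concern maximization. Solving a sampled instance in place of the real one is familiar from boosted sampling [9], and aggregating answers over subsamples from [13]. Lemma 5.2 is related to reverse hypercontractivity [12] and to read-$k$ tail bounds [7]. We prove it from scratch.

## 2 Model

A job is a directed acyclic graph on $n$ tasks, and $j\prec k$ means that there is a path from $j$ to $k$. Task $j$ has a weight $\omega_j\ge0$ and a size $p_j\in\{0,1,2,\dots\}$. An unfinished task is *ready* if its job has been released and its predecessors are complete. A ready task of size zero completes at once. Let
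$$W_j=\sum_{k\succeq j}\omega_k .$$
We assume $W_j>0$, since any other task delays nothing that matters and can be run arbitrarily slowly.

**Speed Scaling.** There are $m\ge2$ identical machines. A machine running at speed $s$ draws power $s^\alpha$, and its speed may change at any time. Asymptotic notation hides constants that depend only on $\alpha$.

In a *preemptive* schedule, each ready task has an allotment $z_j\in[0,1]$ and a speed $v_j$, with $\sum_jz_j\le m$. It progresses at rate $z_jv_j$ and draws power $z_jv_j^\alpha$. This is the usual idealization of time slicing with migration. In a *non-preemptive* schedule, a task holds one machine from start to finish.

**Performance and Energy Metrics.** The cost is $T+\lambda E$, where $E$ is the total energy. Dividing the weights by $\lambda$, we take $\lambda=1$. We consider two choices of $T$.

- *Weighted flow time.* A fixed finite set of jobs arrives online at arbitrary times, with no precedence constraints between jobs. Here $T=\sum_k\omega_k(C_k-r_k)$, where $C_k$ is the completion time of task $k$ and $r_k$ is the release time of its job. Total weighted completion time is the case $r_k=0$.
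- *Makespan.* This is the special case of one job, released at time zero, in which only a dummy final task of size zero has positive weight $\omega$. Then $T=\omega C_{\max}$ and $W_j=\omega$ for all $j$.

**Information.** The size vector $p$ of a job is random, with finite mean. A *trace* is an independent copy of $p$. When a job arrives, the scheduler receives its graph, its weights, and its traces. The scheduler is *non-clairvoyant*: it learns $p_j$ only when $j$ completes. No independence between different jobs is assumed.

Let OPT be the infimum cost of a preemptive schedule chosen with knowledge of all sizes and release times. An algorithm is *$c$-competitive* if its expected cost is at most $c\,\mathbb E[\mathrm{OPT}]$.

**The Optimization Problem.** Fix a job and a vector $d\ge0$ of durations. Let $L_k(d)$ be the largest total duration of a chain ending at $k$, and put
$$H(d)=\sum_k\omega_kL_k(d).$$
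The function $H$ is monotone, convex, and positively homogeneous, and hence subadditive. It satisfies
$$\max_jW_jd_j\le H(d)\le\sum_jW_jd_j .$$

Define speed limits $a_j=(W_j/m)^{1/\alpha}$ and $b_j=W_j^{1/\alpha}$. For a size vector $x$ and $\delta\in(0,1]$, let
$$R_\delta(x)=\min_{a\le s\le b}\ \Big\{H(x/s)+\frac1\delta\sum_jx_js_j^{\alpha-1}\Big\},\qquad R=R_1, \tag{1}$$
where $x/s$ is taken coordinatewise. This program is convex in the variables $1/s_j$.

The function $R$ is monotone and positively homogeneous. It is subadditive on vectors with disjoint supports. Writing $F(x)=\sum_jx_ja_j^{\alpha-1}$, we have
$$R(x)\ge F(x),\qquad R(x)\ge\max_jx_jb_j^{\alpha-1}. \tag{2}$$
Finally, every $s\in[a_j,b_j]$ satisfies
$$W_j/s\le m\,a_j^{\alpha-1},\qquad s^{\alpha-1}\le m\,a_j^{\alpha-1}. \tag{3}$$
Thus a unit of work of task $j$, at any permitted speed, adds at most $m\,a_j^{\alpha-1}$ to each of $H$ and the energy.

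## 3 Algorithm Design

### 3.1 Key Idea: Counterfactual Pseudo-sizes

We work with speeds. The corresponding pseudo-sizes are, up to scaling, their $\alpha$-th powers.

*Example 1.* Consider makespan with $m$ tasks and no precedence constraints. The optimum gives all tasks a common duration $\tau$, so task $j$ runs at speed $p_j/\tau$. A speed copied from an earlier run can therefore be far off. The useful object is the function $g\mapsto g/\tau$, which gives the speed that $j$ would receive if its size were $g$.

For a general graph, we set the size of $j$ to $g$ in a training instance and solve (1). The scheduler then tries increasing guesses $g$ as the task runs.

The difficulty is that different tasks consult different counterfactual instances. The true sizes may select, among exponentially many chains, one on which all the answers are too slow. We control this by making the training instances so sparse that it hardly matters whether they were drawn from a trace or from the true sizes.

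Let $\ell=\lceil\log_2(2m)\rceil$. A *ladder* for task $j$ is a set $\Gamma_j\subseteq\{1,2,4,\dots\}$, whose elements are called *rungs*. For $x\in\Gamma_j\cup\{0\}$, let $\Gamma_j(x)$ be the set of rungs that are at most $x$. Let $\Gamma_j^+(x)$ consist of the $\ell$ largest of them, or all of them if there are fewer. We call these the *top* rungs and the others *low*. Then
$$\sum_{g\in\Gamma_j(x)}g\le2x,\qquad\sum_{g\in\Gamma_j(x)\setminus\Gamma_j^+(x)}g\le\frac xm. \tag{4}$$

**Definition 3.1.** A random vector $X$ is *laddered* if its coordinates $X_j\in\Gamma_j\cup\{0\}$ are independent and have finite means. It is *halving* if, in addition,
$$\Pr[X_j\ge g']\le\tfrac12\Pr[X_j\ge g]$$
for all $j$ and all rungs $g<g'$ of $\Gamma_j$.

A *thinning* $Y$ of $X$ at rate $\delta$ is drawn independently for each $j$ as follows. The coordinate $Y_j$ equals each rung in $\Gamma_j^+(X_j)$ with probability $\delta$, and it equals zero otherwise.

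We use a parameter $\kappa\in\{1,\ell\}$, where $\kappa=1$ is allowed only if $X$ is halving. Throughout,
$$\delta=\frac{2^{-14}}{\kappa\ell},\qquad K=8\ell+1 .$$
Fix a deterministic solver that maps a size vector $y$ to feasible speeds $s(y)$ whose objective value in (1) is at most $2R_\delta(y)$. We write $(g,y_{-j})$ for $y$ with coordinate $j$ replaced by $g$.

### 3.2 Learning Speed Profiles

A *profile* $u_j(x)$ prescribes a speed for task $j$ when it has received $x$ units of work.

> **ALGORITHM 1: Learning Speed Profiles**
>
> **Input:** ladders $\Gamma_j$, one draw $X'$ of a laddered vector, and $\kappa$.
>
> 1. Draw $K$ thinnings $Y^1,\dots,Y^K$ of $X'$, independently given $X'$.
> 2. For each task $j$ and rung $g$, let $\sigma_j(g)$ be the median of $s_j(g,Y^i_{-j})$ over $i=1,\dots,K$.
> 3. Set $u_j(x)=\sigma_j(g)$, where $g$ is the smallest rung greater than $x$. If there is no such rung, set $u_j(x)=b_j$.

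Step 2 is needed only when a task reaches the rung in question, and it requires $O(\log m)$ convex programs. We build the input in one of two ways. Below, *rounding* means rounding up to a power of two, with zero left unchanged.

**One Trace.** Every ladder is $\{1,2,4,\dots\}$, the vector $X'$ is the rounded trace, and $\kappa=\ell$.

**Many Traces.** Let $h=\lceil\log_2(2n)\rceil$ and $M=\lceil4\ln(nhm)\rceil$, and take
$$N=2^{h+1}M=O(n\log(nm))$$
traces. For $1\le k\le h$, let $q_{j,k}$ be the $(N2^{-k-1})$-th largest observed size of task $j$, rounded. The ladder $\Gamma_j$ consists of the nonzero values among $q_{j,1}\le\dots\le q_{j,h}$.

Let $X_j=q_{j,G_j}$, where the $G_j\in\{1,\dots,h\}$ are independent and $\Pr[G_j\ge k]=2^{1-k}$. Given the traces, $X$ is halving. The algorithm draws $X'$ from this distribution and sets $\kappa=1$.

### 3.3 Scheduling with Profiles

A task is *alive* if it is released and unfinished. Let $A(t)$ be the total weight of the alive tasks. Order the tasks by release time, breaking ties in a fixed way.

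> **ALGORITHM 2: Scheduling with Speed Profiles**
>
> Obtain profiles for each job from Algorithm 1, and multiply them by $\gamma=(\kappa\ell)^{1/\alpha}$.
>
> **Makespan.** Whenever a machine is idle and a ready task is waiting, start that task. Run it to completion according to its profile.
>
> **Weighted flow time.** At each release or completion, reset the allotments to zero and go through the alive tasks in order.
>
> 1. Give task $k$ a budget of $m\omega_k/A(t)$.
> 2. Spend this budget on raising the allotments of ready tasks $j\preceq k$. Stop when the budget is exhausted or all these tasks have allotment one.
>
> Run each task at the larger of its profile speed and $4(A(t)/m)^{1/\alpha}$.

## 4 Performance Bounds

Our main result is the following.

**Theorem 4.1 (Many Traces).** *Suppose that the task sizes within each job are independent, and that each job with $n$ tasks comes with $N=O(n\log(nm))$ traces, as in Section 3.2. Then Algorithm 2 is $O(\log^{1-1/\alpha}m)$-competitive for makespan plus energy, using a non-preemptive schedule. It has the same ratio for weighted flow time plus energy, using a preemptive schedule.*

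A polylogarithmic ratio is already possible from one observation of each task.

**Theorem 4.2 (One Trace).** *Suppose that the task sizes within each job are independent, and that each job comes with one trace. Then Algorithm 2 is $O(\log^{2-2/\alpha}m)$-competitive in both settings of Theorem 4.1.*

No amount of data improves the order of the bound in Theorem 4.1.

**Theorem 4.3 (Optimality).** *There is a makespan instance with $m$ tasks, no precedence constraints, and i.i.d. sizes on which every non-clairvoyant algorithm has ratio $\Omega(\log^{1-1/\alpha}m)$. This holds even if the algorithm is randomized, is preemptive, and knows the distribution.*

Since makespan is a special case of weighted flow time, Theorem 4.1 is tight for both objectives. The next result shows that neither of its hypotheses can be dropped.

**Theorem 4.4 (No Traces or No Independence).** *Consider makespan plus energy.*

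*(a) List scheduling at a fixed speed that depends only on $m$, $\alpha$, and $\omega$ has cost at most $3m^{(\alpha-1)/\alpha^2}\,\mathrm{OPT}$ on every instance.*

*(b) There is an out-tree with $2^{O(m^{1/\alpha}\log m)}$ tasks and a correlated distribution on sizes in $\{0,1\}$ on which every non-clairvoyant algorithm has ratio $\Omega(m^{(\alpha-1)/\alpha^2})$. This holds even if the algorithm is randomized, is preemptive, and knows the distribution.*

By averaging, part (b) gives, for each algorithm that receives no traces, a fixed size vector with the same lower bound. Fixed sizes are independent, so independence alone does not help.

## 5 Proofs

We first show that $R$ is a lower bound on the optimum, up to a factor of two. We then prove the inequality for thinnings and use it to compare the learned profiles with $R$. Finally, we convert profiles into schedules.

### 5.1 The Relaxation

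**Lemma 5.1.** *For every realization, the sum of $R(p)$ over all jobs is at most $2\,\mathrm{OPT}$.*

*Proof.* Fix a schedule and a job. Let $T$ and $E$ be the job's contributions to the two metrics. Let $d_j=\int z_j\,dt$ be the machine time of task $j$, and let $s_j=p_j/d_j$. Tasks of size zero can be ignored.

By Jensen's inequality, $E\ge\sum_jp_js_j^{\alpha-1}$. The flow time of task $k$ is at least $L_k(d)$, and it is also at least $\frac1m\sum_{j\preceq k}d_j$. Hence
$$T\ge H(d),\qquad T\ge\frac1m\sum_jW_jd_j .$$

Now move each $s_j$ to the nearest point of $[a_j,b_j]$. Raising $s_j$ to $a_j$ does not increase $H$, and the new energy of $j$ is $p_ja_j^{\alpha-1}\le d_ja_j^\alpha=W_jd_j/m$. Lowering $s_j$ to $b_j$ saves energy, and it increases $H$ by at most $W_jp_j/b_j=p_jb_j^{\alpha-1}\le p_js_j^{\alpha-1}$. The total increase is at most $T+E$, so $R(p)\le2(T+E)$. □

### 5.2 Thinning Forgets Its Input

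**Lemma 5.2.** *Let $X$ be laddered, let $Y$ be a thinning of $X$, and put $\theta=1/(128\kappa\delta)=128\ell$. Every function $\varphi$ with values in $[0,1]$ satisfies*
$$\mathbb E\exp\big(-\theta\,\mathbb E[\varphi(Y)^2\mid X]\big)\le\exp\big(-\theta\,(\mathbb E\varphi(Y))^2\big). \tag{5}$$
*Consequently, for every event $B$ determined by $Y$,*
$$\Pr\Big[\Pr[B\mid X]<\Pr[B]^2-\tfrac1{128}\Big]\le\frac1{2m}. \tag{6}$$

*Proof.* Take $\varphi=\mathbf 1_B$ in (5). Markov's inequality bounds the left side of (6) by $e^{-\theta/128}=e^{-\ell}\le1/(2m)$. It remains to prove (5), and we begin with a single coordinate.

(i) *Reduce the one-coordinate case to a moment bound.* Define
$$c_g=\varphi(g)^2-\varphi(0)^2,\qquad Z=\sum_{g\in\Gamma^+(X)}c_g,\qquad\tau_g=\Pr[g\in\Gamma^+(X)],\qquad Q=\sum_g\tau_gc_g^2 .$$
Then $\mathbb E[\varphi(Y)^2\mid X]=\varphi(0)^2+\delta Z$. Also $|c_g|\le1$ and $c_g^2\le4(\varphi(g)-\varphi(0))^2$. Since $\Pr[Y=0]\ge1/2$,
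$$\operatorname{Var}\varphi(Y)\ge\Pr[Y=0]\sum_g\delta\tau_g(\varphi(g)-\varphi(0))^2\ge\delta Q/8 .$$

Put $t=\theta\delta=1/(128\kappa)$ and $\psi(u)=e^u-1-u$. Using $\ln x\le x-1$ and $\psi(u)\le\psi(|u|)$, we get
$$\ln\mathbb Ee^{-tZ}\le-t\,\mathbb EZ+\mathbb E\psi(t|Z|).$$
So the logarithm of the left side of (5) is at most $-\theta\,\mathbb E[\varphi(Y)^2]+\mathbb E\psi(t|Z|)$. It therefore suffices to prove
$$\mathbb E\psi(t|Z|)\le tQ/8, \tag{7}$$
because $tQ/8\le\theta\operatorname{Var}\varphi(Y)$.

(ii) *Prove (7) when $\kappa=\ell$.* The sum $Z$ has at most $\kappa$ terms, so $t|Z|\le1$. On $[0,1]$ we have $\psi(u)\le u^2$. By Cauchy–Schwarz,
$$\mathbb E\psi(t|Z|)\le t^2\,\mathbb EZ^2\le t^2\kappa Q=tQ/128 .$$

(iii) *Prove (7) when $\kappa=1$ and $X$ is halving.* Number the rungs $1,2,\dots$ in increasing order, and index $c$ and $\tau$ by these numbers. Let $G$ be the number of the rung $X$, with $G=0$ if $X=0$, and let $\pi_k=\Pr[G\ge k]$. For $k\ge1$,
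$$\pi_{k+1}\le\pi_k/2,\qquad\tau_k\ge\Pr[G=k]\ge\pi_k/2 .$$

Let $U_k=\sum_{i=k}^G|c_i|$. Then $|Z|\le U_1$, and $U_k\le G-k+1$ for $k\le G$. The function $\psi$ is convex, and $\psi'(u)\le ue^u$ for $u\ge0$. Telescoping gives
$$\psi(tU_1)=\sum_{k=1}^G\big(\psi(tU_k)-\psi(tU_{k+1})\big)\le t^2\sum_{1\le k\le i\le G}|c_k||c_i|\,e^{t(G-k+1)} .$$

For $k\le i$, the halving property gives
$$\mathbb E\big[e^{t(G-k+1)}\mathbf 1_{G\ge i}\big]\le\frac{e^t}{1-e^t/2}\,\pi_i\,e^{t(i-k)}\le\frac{e^t}{1-e^t/2}\sqrt{\pi_k\pi_i}\,\Big(\frac{e^t}{\sqrt2}\Big)^{i-k}.$$
For each fixed value of $i-k$, Cauchy–Schwarz bounds $\sum_k\sqrt{\pi_k\pi_i}\,|c_k||c_i|$ by $\sum_k\pi_kc_k^2\le2Q$. With $t=1/128$, we obtain
$$\mathbb E\psi(t|Z|)\le t^2\cdot\frac{e^t}{1-e^t/2}\cdot\frac1{1-e^t/\sqrt2}\cdot2Q\le16t^2Q=tQ/8 .$$

(iv) *Pass to $n$ coordinates.* Write $X=(X^\circ,X_n)$ and $Y=(Y^\circ,Y_n)$. Fix $X^\circ$, and let $w_y=\Pr[Y^\circ=y\mid X^\circ]$. Then
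$$\mathbb E[\varphi(Y)^2\mid X]=\sum_yw_y\,\mathbb E[\varphi(y,Y_n)^2\mid X_n].$$
Let $\varphi^\circ(y)=\mathbb E\varphi(y,Y_n)$. Hölder's inequality with weights $w_y$, followed by the one-coordinate case, gives
$$\mathbb E_{X_n}\exp\big(-\theta\,\mathbb E[\varphi(Y)^2\mid X]\big)\le\prod_y\exp\big(-\theta w_y\varphi^\circ(y)^2\big)=\exp\big(-\theta\,\mathbb E[\varphi^\circ(Y^\circ)^2\mid X^\circ]\big).$$
Induction applied to $\varphi^\circ$ proves (5). □

### 5.3 The Cost of the Learned Profiles

For $x\in\Gamma_j\cup\{0\}$, define
$$D_j(x)=\sum_{g\in\Gamma_j(x)}\frac g{\sigma_j(g)},\qquad\mathcal E_j(x)=\sum_{g\in\Gamma_j(x)}g\,\sigma_j(g)^{\alpha-1}.$$
These bound the time and the energy that the profile $u_j$ needs for any amount of work up to $x$.

**Lemma 5.3.** *Let $X$ and $X'$ be independent copies of a laddered vector, and run Algorithm 1 on $X'$. With $\rho=\mathbb ER(X)$,*
$$\mathbb E\sum_j\mathcal E_j(X_j)\le9\rho,\qquad\mathbb EH(D(X))\le513\,\rho/\delta .$$

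*Proof.* Let $Y$ be a thinning of $X$ drawn with fresh randomness. Its coordinates are independent, and each $Y^i$ has the same law as $Y$.

(i) *Bound the cost of a thinned instance.* We have $Y\le X$, and $\mathbb E[Y_j\mid X]\le2\delta X_j$ by (4). Using the optimal speeds for $R(X)$ on $Y$ gives $\mathbb E[R_\delta(Y)\mid X]\le2R(X)$. The solver loses another factor of two, so
$$\mathbb E\Big[H\big(Y/s(Y)\big)+\frac1\delta\sum_jY_j\,s_j(Y)^{\alpha-1}\Big]\le4\rho. \tag{8}$$

(ii) *Bound the low rungs.* By (2), (3), and (4), the low rungs contribute at most $F(X)\le R(X)$ to each of the energy and $H$.

(iii) *Bound the energy of the top rungs.* The median of nonnegative numbers is at most twice their mean. Hence
$$\mathbb E\,\sigma_j(g)^{\alpha-1}\le2\,\mathbb E\,s_j(g,Y_{-j})^{\alpha-1}.$$
Moreover, $\sigma_j(g)$ is independent of $X$, and $\Pr[g\in\Gamma_j^+(X_j)]=\Pr[Y_j=g]/\delta$. So the expected energy of the top rungs is at most
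$$\frac2\delta\sum_{j,g}\Pr[Y_j=g]\;g\;\mathbb E\,s_j(g,Y_{-j})^{\alpha-1}=\frac2\delta\,\mathbb E\sum_jY_j\,s_j(Y)^{\alpha-1}\le8\rho .$$
The equality uses the independence of $Y_j$ and $Y_{-j}$. Together with (ii), this proves the first claim.

(iv) *Show that most rungs are good.* For each pair $(j,g)$, let $S_{jg}=s_j(g,Y_{-j})$. Choose a deterministic quantile $\bar s_{jg}$ with
$$\Pr[S_{jg}\le\bar s_{jg}]\ge\tfrac18,\qquad\Pr[S_{jg}\ge\bar s_{jg}]\ge\tfrac78 .$$
Call the pair *good* if
$$\sigma_j(g)\ge\bar s_{jg}\qquad\text{and}\qquad\Pr[S_{jg}\le\bar s_{jg}\mid X]\ge\tfrac1{128}.$$

By (6), the second condition fails with probability at most $1/(2m)$. For the first condition, apply (6) to $X'$. Except with probability $1/(2m)$, each thinning of $X'$ gives a speed of at least $\bar s_{jg}$ with conditional probability at least $\frac{49}{64}-\frac1{128}>\frac34$. In that case, Hoeffding's inequality shows that the median is below $\bar s_{jg}$ with probability at most $e^{-K/8}\le1/(2m)$.

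Thus a pair is bad with probability at most $3/(2m)$. Whether it is bad depends only on $X_{-j}$ and $Y^1,\dots,Y^K$, so this event is independent of $X_j$. By (3) and (4), the expected contribution of bad rungs to $H$ is at most
$$\sum_j\frac3{2m}\cdot2\,\mathbb EX_j\cdot m\,a_j^{\alpha-1}=3\,\mathbb EF(X)\le3\rho .$$

(v) *Bound the time of the good top rungs.* Let $D_j^{\rm good}$ be their contribution to $D_j(X_j)$. By the two conditions in (iv),
$$\mathbb E\Big[\frac{Y_j}{s_j(Y)}\,\Big|\,X\Big]=\delta\sum_{g\in\Gamma_j^+(X_j)}g\;\mathbb E\Big[\frac1{S_{jg}}\,\Big|\,X\Big]\ge\frac\delta{128}\,D_j^{\rm good}.$$
This holds for all tasks simultaneously. Monotonicity, homogeneity, and convexity of $H$ therefore give
$$H(D^{\rm good})\le\frac{128}\delta\,H\big(\mathbb E[Y/s(Y)\mid X]\big)\le\frac{128}\delta\,\mathbb E\big[H(Y/s(Y))\mid X\big].$$
By (8), the expectation is at most $512\rho/\delta$. Adding the low and bad rungs by subadditivity gives $512\rho/\delta+4\rho\le513\rho/\delta$. □

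For given profiles and the true sizes, define the *nominal* durations and energy of a job by
$$d_j=\int_0^{p_j}\frac{dx}{u_j(x)},\qquad e=\sum_j\int_0^{p_j}u_j(x)^{\alpha-1}dx .$$

**Lemma 5.4.** *If the sizes are independent, then under either construction of Section 3.2 the profiles of Algorithm 1 satisfy*
$$\mathbb EH(d)=O(\kappa\ell)\,\mathbb ER(p),\qquad\mathbb Ee=O(1)\,\mathbb ER(p).$$

*Proof.* With one trace, let $X$ be $p$ rounded. Then $X'$ is an independent copy of $X$, and $p\le X\le2p$. Lemma 5.3 applies with $\rho\le2\,\mathbb ER(p)$.

With many traces, we apply Lemma 5.3 conditionally on the traces, with $\rho=\mathbb E[R(X)\mid\text{traces}]$.

(i) *Bound $\rho$.* Form $\hat p$ by choosing, independently for each task, a uniformly random one of its $N$ observations. Unconditionally, $\hat p$ has the law of $p$.

Suppose that rung $g$ first appears as $q_{j,k}$. At least a $2^{-k-1}$ fraction of the observations of $j$ are at least $g/2$. So, given the traces,
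$$\Pr[X_j\ge g]=2^{1-k}\le4\Pr[2\hat p_j\ge g].$$
Assign the tasks independently and uniformly to four classes. The restriction of $X$ to one class has independent coordinates, each stochastically dominated by the corresponding $2\hat p_j$. Subadditivity on disjoint supports, monotonicity, and homogeneity of $R$ give $\mathbb E\rho\le8\,\mathbb ER(p)$.

(ii) *Handle inaccurate traces.* Call the traces *accurate* if $\Pr[p_j>q_{j,k}]\le2^{-k}$ for all $j$ and $k$, where the probability is over $p_j$ alone.

Fix $j$ and $k$, and let $y$ be the smallest nonnegative integer with $\Pr[p_j>y]\le2^{-k}$. Then $\Pr[p_j\ge y]>2^{-k}$. The condition for $(j,k)$ can fail only if fewer than $N2^{-k-1}$ observations are at least $y$. By the Chernoff bound, this has probability at most
$$\exp(-N2^{-k}/8)\le e^{-M/4}\le\frac1{nhm}.$$
So the traces are inaccurate with probability at most $1/m$.

By (3), both $H(d)$ and $e$ are always at most $mF(p)$. Since $p$ is independent of the traces, inaccurate traces contribute at most $\mathbb EF(p)\le\mathbb ER(p)$ to each expectation.

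(iii) *Handle accurate traces.* Let $\tilde G_j$ be the smallest $k$ with $q_{j,k}\ge p_j$, or $h$ if there is none. Accuracy gives $\Pr[\tilde G_j\ge k]\le2^{1-k}$. We can therefore couple $p$ and $X$, independently of the algorithm's randomness, so that $\min\{p_j,q_{j,h}\}\le X_j$ for all $j$. Lemma 5.3 then bounds the cost of all work up to the last rung.

Work beyond the last rung runs at speed $b_j$. For task $j$, it adds at most
$$V_j=p_jb_j^{\alpha-1}\,\mathbf 1[p_j>q_{j,h}]$$
to each of $H(d)$ and $e$. Given the traces, the $V_j$ are independent, and each is nonzero with probability at most $1/(2n)$. So, independently of $V_j$, all the others vanish with probability at least $1/2$. Conditionally on accurate traces, (2) now gives
$$\sum_j\mathbb EV_j\le2\,\mathbb E\max_jV_j\le2\,\mathbb ER(p).$$
Adding these contributions and using (i) proves the lemma. □

### 5.4 From Profiles to Schedules

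**Lemma 5.5.** *Run the scheduling rules of Algorithm 2 with any piecewise constant profiles $u_j\ge a_j$. Let $\mathbf H$ and $\mathbf e$ be the sums of $H(d)$ and $e$ over all jobs, for these profiles. For every realization:*

*(a) the makespan rule has cost at most $\mathbf H+2\mathbf e$;*

*(b) the weighted flow time rule has cost at most $4(1+4^\alpha)(\mathrm{OPT}+\mathbf H)+\mathbf e$.*

*Proof.* (a) By Graham's bound [8], list scheduling finishes within the length of the longest chain plus $\frac1m\sum_jd_j$. Multiplied by $\omega$, the first term is $\mathbf H$. The second becomes at most $\mathbf e$, because $\omega/(mu_j)=a_j^\alpha/u_j\le u_j^{\alpha-1}$. The energy is exactly $\mathbf e$.

(b) Compare with any schedule of finite cost $T^*+E^*$. Let $A^*(t)$ be its alive weight and $P^*(t)$ its power.

(i) *Bound the time spent waiting on chains.* Call an alive task *saturated* if part of its budget is left unspent, and let $S(t)$ be the total weight of saturated tasks.

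Fix a task $k$. Build a chain backward from $k$ by repeatedly choosing the predecessor that finishes last. At every time in $[r_k,C_k)$, some task of this chain is ready. If $k$ is saturated, that task has allotment one and runs at least at its profile speed. Hence $k$ is saturated for at most $L_k(d)$ time in total, and
$$\int S\,dt\le\mathbf H .$$

(ii) *Define a potential.* Attribute the work that the algorithm performs to the tasks whose budgets pay for it. Let $y_k(t)$ be the work attributed to $k$ by time $t$, and let $p_{jk}$ be the total work on $j$ attributed to $k$. Thus $\sum_kp_{jk}=p_j$, and $p_{jk}>0$ only if $j\preceq k$.

In the comparison schedule, attribute a fraction $p_{jk}/p_j$ of all work on $j$ to $k$. This defines $y_k^*(t)$. We have $y_k^*(r_k)=0$, and $y_k^*(t)=y_k(\infty)$ once the comparison schedule has completed $k$.

Let $A_k(t)$ be the weight of the alive tasks up to and including $k$ in the release order. Define
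$$\Phi(t)=\sum_{k\text{ alive}}\Big(\frac{A_k(t)}m\Big)^{1-1/\alpha}\big(y_k^*(t)-y_k(t)\big)^+ .$$
The potential starts and ends at zero. Arrivals do not change it, since new tasks come last in the order. Completions can only decrease it.

(iii) *Bound the drift.* Consider a time with $A>0$. We use the inequality
$$x^{1-1/\alpha}v\le x+v^\alpha\qquad(x,v\ge0). \tag{9}$$
The comparison schedule increases $\Phi$ at rate at most
$$\sum_jz_j^*v_j^*(A/m)^{1-1/\alpha}\le A+P^* .$$

Let $\mathcal B$ be the set of alive, unsaturated tasks that the comparison schedule has already completed. Its total weight $\beta$ is at least $A-A^*-S$. For $k\in\mathcal B$, the quantity $(y_k^*-y_k)^+$ equals $y_k(\infty)-y_k$, which falls at rate at least
$$\frac{m\omega_k}A\cdot4\Big(\frac Am\Big)^{1/\alpha}.$$
Its coefficient in $\Phi$ is at least $(A_k/A)(A/m)^{1-1/\alpha}$. So the algorithm decreases $\Phi$ at rate at least
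$$\frac4A\sum_{k\in\mathcal B}\omega_kA_k\ge\frac{2\beta^2}A\ge4\beta-2A\ge2A-4A^*-4S .$$
Therefore $\Phi'\le-A+P^*+4A^*+4S$ almost everywhere. Integrating gives
$$T=\int A\,dt\le E^*+4T^*+4\mathbf H .$$

(iv) *Bound the energy.* Work done at profile speed uses at most $\mathbf e$ energy. All other work draws total power at most $m\cdot4^\alpha A/m$, so it uses at most $4^\alpha T$ energy. Taking the infimum over comparison schedules proves (b). □

### Proof of Theorems 4.1 and 4.2

Multiplying the profiles by $\gamma$ divides $H(d)$ by $\gamma$ and multiplies $e$ by $\gamma^{\alpha-1}$. With $\gamma=(\kappa\ell)^{1/\alpha}$, Lemma 5.4 bounds the expectations of both quantities by
$$O\big((\kappa\ell)^{1-1/\alpha}\big)\,\mathbb ER(p).$$
Sum over the jobs and apply Lemmas 5.1 and 5.5. The competitive ratio is $O((\kappa\ell)^{1-1/\alpha})$. Taking $\kappa=1$ proves Theorem 4.1, and taking $\kappa=\ell$ proves Theorem 4.2. □

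*Remark 1.* If the sizes of a job are known on arrival, use constant profiles given by a 2-approximate solution of $R(p)$. Lemmas 5.1 and 5.5 then give a deterministic, preemptive, $O(1)$-competitive online algorithm for weighted flow time plus energy on arbitrary task graphs. It needs no predictions and no stochastic assumption.

## 6 Hard Instances

Rescaling all speeds by $\omega^{1/\alpha}$ reduces the makespan problem to the case $\omega=1$, which we assume here.

### Proof of Theorem 4.3

Let $m$ be large, and put $h=\lfloor(\log_2m)/(2\alpha)\rfloor$. The $m$ sizes are i.i.d. on $\{1,2,4,\dots,2^h\}$, with $\Pr[p_j\ge2^i]=2^{-\alpha i}$.

(i) *Bound the optimum.* We have $\mathbb Ep_j^\alpha\le h+1$. Giving every task its own machine and the duration $(m(h+1))^{1/\alpha}$ shows that
$$\mathbb E[\mathrm{OPT}]\le2(m(h+1))^{1/\alpha}.$$

(ii) *Bound the algorithm's energy.* For $1\le i\le h$ and $p_j\ge2^i$, let $t_{ji}$ be the time from when task $j$ first reaches work $2^{i-1}$ until it first reaches $2^i$. Write $\mathbb E_{ji}$ for expectation conditional on $p_j\ge2^i$. Under this conditioning, $t_{ji}$ is independent of $p_j$, because the algorithm is non-clairvoyant.

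This stage of the task uses energy at least $2^{\alpha(i-1)}t_{ji}^{1-\alpha}$. Therefore
$$\mathbb E[E]\ge2^{-\alpha}\sum_{j,i}\mathbb E_{ji}\big[t_{ji}^{1-\alpha}\big].$$

(iii) *Bound the algorithm's makespan.* Put $\tau=m^{1/\alpha}$. Let $J$ be the set of tasks of size $2^h$, and let $\nu=\mathbb E|J|=m2^{-\alpha h}\ge\sqrt m$. Each $j\in J$ satisfies $\sum_i\min\{t_{ji},\tau\}\le\min\{C_{\max},h\tau\}$. Hence
$$\sum_{j\in J}\sum_i\min\{t_{ji},\tau\}\le2\nu\,C_{\max}+(|J|-2\nu)^+h\tau .$$
Moreover, $\mathbb E(|J|-2\nu)^+\le\operatorname{Var}|J|/(4\nu)\le1/4$. Taking expectations and using the independence noted in (ii),
$$\mathbb E[C_{\max}]\ge\frac1{2m}\sum_{j,i}\mathbb E_{ji}\big[\min\{t_{ji},\tau\}\big]-\frac{h\tau}{8\nu}.$$

(iv) *Combine the bounds.* Considering $t\ge\tau$ and $t<\tau$ separately shows that
$$\frac{\min\{t,\tau\}}{2m}+2^{-\alpha}t^{1-\alpha}\ge\frac{2^{-\alpha}\tau}m .$$
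There are $mh$ pairs $(j,i)$, so the expected cost is at least
$$\Big(2^{-\alpha}-\frac1{8\sqrt m}\Big)h\,m^{1/\alpha}.$$
By (i), the ratio is $\Omega(h^{1-1/\alpha})$. □

### Proof of Theorem 4.4

(a) Let $\Lambda$ be the largest total size of a chain, and let $P$ be the total size of all tasks. Applying (9) with $x=1$ along a longest chain gives $\mathrm{OPT}\ge\Lambda$. Applying it with $x=1/m$ to all tasks gives $\mathrm{OPT}\ge P/m^{1-1/\alpha}$.

List scheduling at speed $s$ therefore costs at most
$$\frac{\Lambda+P/m}s+Ps^{\alpha-1}\le\Big(\frac2s+m^{1-1/\alpha}s^{\alpha-1}\Big)\mathrm{OPT}.$$
Choose $s=m^{-(\alpha-1)/\alpha^2}$.

(b) Let $L=\lceil m^{1/\alpha}\rceil$ and $k=\lfloor m/L\rfloor$. Take the complete $k$-ary out-tree of depth $L$, and choose a root-to-leaf path $v_0,\dots,v_L$ uniformly at random. The children of $v_0,\dots,v_{L-1}$ have size one. All other tasks have size zero.

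A clairvoyant schedule first runs the path at speed one, at cost $2L$. It then runs the remaining unit tasks, at most $m$ of them, in parallel for time $L$. They use energy at most $mL^{1-\alpha}\le L$. Hence $\mathrm{OPT}\le4L$.

For a non-clairvoyant algorithm, let phase $i$ run from the completion of $v_{i-1}$ to the completion of $v_i$. Given the history at the start of the phase, $v_i$ is uniform among the $k$ children of $v_{i-1}$. Until it completes, nothing distinguishes it from its unfinished siblings. So, with probability at least $1/2$, at least $k/2$ of these children complete during the phase.

Executing $r$ unit tasks within a phase of length $t$ costs at least $t+rt^{1-\alpha}\ge r^{1/\alpha}$. The expected total cost is thus at least $\frac L2(k/2)^{1/\alpha}$. The ratio is $\Omega(k^{1/\alpha})=\Omega(m^{(\alpha-1)/\alpha^2})$. □

*Remark 2.* The same bound holds when speeds $s_c$ are fixed from the graph alone but the order of execution is chosen with knowledge of the sizes. By (9), the children $c$ of each $v_{i-1}$ contribute at least
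$$\sum_c\Big(\frac1{ks_c}+s_c^{\alpha-1}\Big)\ge k^{1/\alpha}$$
to the expected cost. This covers any pseudo-size predictor that uses only graph features, such as the features used in the experiments of [16].

## 7 Concluding Remarks

For independent task sizes, pseudo-sizes can be learned from traces well enough to attain the optimal ratio $\Theta(\log^{1-1/\alpha}m)$ on every precedence graph. Without traces or without independence, no non-clairvoyant scheduler improves on a fixed speed for makespan plus energy by more than a constant factor in the worst case.

Several questions remain. Our single-trace bound is the square of the lower bound; can one trace achieve the optimal ratio? Which forms of limited dependence between sizes still allow a polylogarithmic ratio? Finally, can one obtain a constant ratio against the best non-clairvoyant policy, rather than against the clairvoyant optimum?
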